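# A Short Proof of Fast Permanent Approximation for Very Dense Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Huber and Law used sequential acceptance/rejection to approximate the permanent of an $n$ by $n$ 0-1 matrix whose row and column sums are at least $\gamma n$, where $\gamma>1/2$. For relative error $\delta$ and failure probability $\epsilon$, their method takes $O(n^4\log n+n^{1.5+0.5/(2\gamma-1)}\delta^{-2}\log\epsilon^{-1})$ expected operations on real numbers. We give a short proof of their theorem. The sampler is defined by a recursion that makes its correctness a telescoping identity. The scaling is plain Sinkhorn iteration, controlled by one invariant. In the dense case the only substantial outside result needed is the van der Waerden bound. For each fixed $\gamma>1/2$, sorting the columns lowers the exponent $1.5+0.5/(2\gamma-1)$ to $1.5+0.5/\gamma$, with a constant that depends on $\gamma$.

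## 1 The Permanent.

**Definition 1.1.** Let $A$ be a nonnegative $n$ by $n$ matrix, $n\ge2$. Give each permutation $\sigma\in S_n$ the weight $w_A(\sigma)=\prod_i A(i,\sigma(i))$. The *permanent* is the total weight,

$$\operatorname{per}(A):=\sum_{\sigma\in S_n}w_A(\sigma).\tag{1.1}$$

Call $A$ *$\gamma$-dense* if its entries lie in $[0,1]$ and each row and column contains at least $\gamma n$ ones. For a 0-1 matrix this says that all row and column sums are at least $\gamma n$.

Exact evaluation of the permanent is $\#P$ hard [21], even for dense 0-1 matrices [4]. Jerrum, Sinclair and Vigoda [17] used Markov chains to approximate it in polynomial time for all nonnegative matrices. Chen, Guo, Vigoda and Yang [5] have reduced the time for relative error $\delta$ and constant failure probability to $\widetilde O(n^3\delta^{-2})$. Dense problems have also been treated by importance sampling [2] and by deterministic methods [22].

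Acceptance/rejection offers exact samples, and a smaller exponent when the density is high. Huber [14] introduced it for regular and nearly regular dense matrices. Huber and Law [15] removed regularity by scaling the matrix first, and sharper bounds for the sampler were developed in [18, 11, 10]. He [12] showed that for $\gamma>1/2$ the scaling can be done in $O((2\gamma-1)^{-5}\log n)$ Sinkhorn steps, and combined this with the sampler of [15]. Further convergence results for dense matrices appear in [13].

Our aim is a short proof of the main theorem of [15]. Time is measured in operations on real numbers, with exponentials, logarithms and uniform random draws at unit cost. All implied constants are absolute. We take $\epsilon\le1/2$ only so that $\log\epsilon^{-1}$ stays away from zero.

**Theorem 1.1 (Huber and Law).** *Let $\epsilon\in(0,1/2]$ and $\delta\in(0,1]$. There is a randomized algorithm that, given a nonnegative matrix $A$, returns $\operatorname{per}(A)$ to within a factor $1+\delta$ with probability at least $1-\epsilon$. For a function $R(n)$, its running time $T$ obeys*

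$$\mathbb E[T]=O(n^4\log n+R(n)\delta^{-2}\log\epsilon^{-1}),\tag{1.2}$$

$$\mathbb P(T>s\,\mathbb E[T])\le2^{1-s/2}\quad\text{for all }s>0.\tag{1.3}$$

*On $\gamma$-dense matrices with $\gamma\in(1/2,1]$ one can take $R(n)=O(n^{1.5+0.5/(2\gamma-1)})$. For $\gamma\ge0.6$ this gives $\mathbb E[T]=O(n^4[\log n+\delta^{-2}\log\epsilon^{-1}])$.*

As in [15], no polynomial bound on $R(n)$ is asserted for other matrices. Along the way we recover Huber and Law's version of Bregman's inequality [3]. Set

$$h(r)=\begin{cases}1+(e-1)r,&0\le r\le1,\\ r+\tfrac12\ln r+e-1,&r\ge1.\end{cases}\tag{1.4}$$

**Theorem 1.2 (Huber and Law).** *If $A$ has entries in $[0,1]$ and row sums $r(1),\dots,r(n)$, then $\operatorname{per}(A)\le\prod_i h(r(i))/e$.*

One extra step gives a better exponent.

**Theorem 1.3.** *Let $\gamma\in(1/2,1]$ and $m=1/(2\gamma-1)$. On $\gamma$-dense matrices, the algorithm of Theorem 1.1 can be made to satisfy, in addition,*

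$$\mathbb E[T]=O(m^2n^2\log n+e^{2m}n^{1.5+0.5/\gamma}\delta^{-2}\log\epsilon^{-1}).\tag{1.5}$$

Thus for fixed $\gamma>1/2$ the exponent is below $2.5$. To our knowledge, the exponent $1.5+0.5/\gamma$ was previously known only for regular and nearly regular matrices [14] and, up to an arbitrarily small loss, for random ones [11].

The plan of scaling, rejecting, and comparing with the van der Waerden bound comes from [14, 15], as does the use of $ye^{1-y}\le1$. The simplification has two sources.

1. Huber and Law start from $h$ and verify an exponential inequality, by a long case analysis, to show that their sampler is valid. We define the row factors by equality in that inequality, so there is nothing to verify. The function $h$ enters only afterwards, as an upper bound that convexity reduces to one elementary estimate.
2. The ratio of the largest to the smallest Sinkhorn multiplier never exceeds $\gamma/(2\gamma-1)$, from the first step on. This bounds the scaled entries and also gives geometric convergence. It replaces the perturbation of zero entries, the ellipsoid method, the approximate van der Waerden bound and the block estimate in [15]. It also replaces the two-phase convergence analysis in [12].

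Section 2 gives the algorithm and its error and tail bounds. Section 3 proves Theorem 1.2, and Section 4 proves the dense case of Theorem 1.1. Section 5 covers the remaining matrices and proves Theorem 1.3.

## 2 The Algorithm.

**Phase I: scaling.** This phase finds positive diagonal matrices $X$ and $Y$ such that $C=XAY$ has entries in $[0,1]$ and positive permanent. Scaling multiplies every weight by $\det(XY)$, so $\operatorname{per}(A)=\operatorname{per}(C)/\det(XY)$.

Suppose $A$ is $\gamma$-dense for some $\gamma>1/2$; other inputs are scaled in Section 5. Take $\gamma$ as large as possible, which only strengthens the bounds to be proved. Then $\gamma n$ is an integer, so $m:=1/(2\gamma-1)$ lies in $[1,n]$.

Let $A_t=A$ for even $t$ and $A_t=A^T$ for odd $t$. With reciprocals of vectors taken entrywise, Sinkhorn's iteration [20] is

$$v_0=\vec1,\qquad v_{t+1}=1/(A_tv_t),\qquad B_t=\operatorname{diag}(v_{t+1})\,A_t\operatorname{diag}(v_t).\tag{2.6}$$

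Each $B_t$ has row sums 1, and $B_{t+1}$ is $B_t^T$ with its rows normalized. Let $t^*$ be the least even integer with $t^*\ge m^2\ln(3nm^2)$, and put

$$C=(n/m)B_{t^*}.\tag{2.7}$$

This takes $O(m^2n^2\log n)=O(n^4\log n)$ time. Section 4 shows that $C$ has the required properties.

**Phase II: row factors.** For each row $i$, set $g(i,0)=1$, and for $j=1,\dots,n$ compute

$$\lambda(i,j)=\frac{C(i,j)}{g(i,j-1)},\qquad g(i,j)=g(i,j-1)\,e^{\lambda(i,j)}.\tag{2.8}$$

Let $M(C):=\prod_i g(i,n)/e$. This phase takes $O(n^2)$ time.

**Phase III: acceptance/rejection.** A trial assigns a row to each column, last column first.

```
Trial
Input: λ     Output: a permutation σ, or rejection

1) Let S ← {1, ..., n}
2) For j from n down to 1
3)    Let y ← Σ_{i in S} λ(i,j)
4)    Choose i in S with probability λ(i,j)·exp(1 − y);
      with the remaining probability, reject and stop
5)    Let σ(i) ← j, and remove i from S
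6) Accept σ
```

Line 4 is legitimate because its probabilities sum to $ye^{1-y}\le1$.

**Theorem 2.1.** *For any nonnegative matrix $C$, a trial outputs $\sigma$ with probability $w_C(\sigma)/M(C)$.*

*Proof.* In the run that produces $\sigma$, row $i$ belongs to $S$ at column $j$ exactly when $j\ge\sigma(i)$. Multiply the probabilities in line 4 and group the factors by row. By (2.8), row $i$ contributes

$$e\,\lambda(i,\sigma(i))\prod_{j\ge\sigma(i)}e^{-\lambda(i,j)}
=e\,\frac{C(i,\sigma(i))}{g(i,\sigma(i)-1)}\cdot\frac{g(i,\sigma(i)-1)}{g(i,n)}
=\frac{C(i,\sigma(i))}{g(i,n)/e}.\qquad\square$$

So a trial accepts with probability $p:=\operatorname{per}(C)/M(C)$. An accepted permutation has exactly the distribution $w_A(\sigma)/\operatorname{per}(A)$.

To estimate the permanent, run independent trials until $k=\lceil8\delta^{-2}\ln(2/\epsilon)\rceil$ have accepted. If this takes $N$ trials, return

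$$\frac kN\cdot\frac{M(C)}{\det(XY)}.$$

Rejected trials are padded with idle steps, so that every trial takes the same time $\tau=O(n^2)$. Then $T=T_0+\tau N$, where $T_0$ is deterministic and is $O(n^2)$ plus the cost of Phase I. Since $\mathbb E[N]=k/p$,

$$\mathbb E[T]=T_0+O\!\left(n^2\frac{M(C)}{\operatorname{per}(C)}\,\delta^{-2}\log\epsilon^{-1}\right).\tag{2.9}$$

**Lemma 2.1.** *The output is within a factor $1+\delta$ of $\operatorname{per}(A)$ with probability at least $1-\epsilon$, and (1.3) holds.*

*Proof.* This is the standard Chernoff argument for geometric variables (see [16]). For $\theta<1$, a geometric variable $G$ of mean $1/p$ satisfies

$$\mathbb E[e^{\theta pG}]=\frac{p}{e^{-\theta p}-1+p}\le\frac1{1-\theta}.$$

Now $N$ is a sum of $k$ independent copies of $G$. Markov's inequality with $\theta=1-1/s$ therefore bounds both $\mathbb P(N\ge sk/p)$ for $s\ge1$, and $\mathbb P(N\le sk/p)$ for $0<s\le1$, by $(se^{1-s})^k$.

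The output equals $\operatorname{per}(A)\cdot k/(Np)$. At $s=(1+\delta)^{\pm1}$, Taylor's theorem gives

$$s-1-\ln s\ge\frac{(s-1)^2}{2\max(1,s)^2}=\frac{\delta^2}{2(1+\delta)^2}\ge\frac{\delta^2}8.$$

Hence the failure probability is at most $2e^{-k\delta^2/8}\le\epsilon$.

Inequality (1.3) is trivial for $s\le2$. For $s>2$, the event $T>s\mathbb E[T]$ forces $N>sk/p$, which has probability at most $se^{1-s}\le e^{1-s/2}\le2^{1-s/2}$. The first inequality here is $s/2\le e^{s/2-1}$ combined with $2\le e$. $\square$

For Theorem 1.1 it remains to bound $M(C)/\operatorname{per}(C)$.

## 3 A Bound of Bregman Type.

Theorem 2.1 already gives $\operatorname{per}(C)\le M(C)$. We now compare $M(C)$ with $h$. The power series of the logarithm shows that

$$\ln\frac{x+1}{x-1}\ge\frac2x\qquad(x>1).\tag{3.10}$$

Taking $x=2z/a$ and rearranging gives

$$ze^{a/z}\le z+a+\frac{a^2}{2z-a}\qquad(z\ge1,\ 0\le a\le1),\tag{3.11}$$

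the case $a=0$ being trivial.

**Lemma 3.1.** *If $r\ge0$ and $a\in[0,1]$, then $h(r)e^{a/h(r)}\le h(r+a)$.*

*Proof.* The function $h$ is concave, since its slope drops from $e-1$ to $3/2$ at $r=1$ and decreases thereafter. So the right side is concave in $a$, while the left side is convex in $a$. They agree at $a=0$, and it suffices to treat $a=1$.

If $r\ge1$, then $h(r)\ge r+1$. Using (3.11), and then (3.10) with $x=2r+1$,

$$h(r)e^{1/h(r)}\le h(r)+1+\frac1{2r+1}\le h(r)+1+\frac12\ln\frac{r+1}r=h(r+1).$$

On $[0,1]$ the function $h$ is affine, and $z\mapsto ze^{1/z}$ is convex for $z>0$. Hence the left side is convex in $r$ there, while $h(r+1)$ is concave. The endpoint $r=1$ was just checked, and at $r=0$ both sides equal $e$. $\square$

*Proof of Theorem 1.2.* Let $C$ be any matrix with entries in $[0,1]$ and row sums $r(i)$. We have $g(i,0)=h(0)=1$, and for $a\in[0,1]$ the map $z\mapsto ze^{a/z}$ is increasing on $[1,\infty)$. Induction on $j$ using Lemma 3.1 gives $g(i,j)\le h(C(i,1)+\dots+C(i,j))$. Therefore

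$$\operatorname{per}(C)\le M(C)\le\prod_{i=1}^n\frac{h(r(i))}e.\qquad\square\tag{3.12}$$

## 4 Dense Matrices.

Throughout this section $A$ is $\gamma$-dense with $\gamma>1/2$, and $m=1/(2\gamma-1)\in[1,n]$.

**Lemma 4.1.** *The matrix $C$ of (2.7) has entries in $[0,1]$ and positive permanent, and*

$$n^2\,\frac{M(C)}{\operatorname{per}(C)}=O(n^{1.5+m/2}).$$

With (2.9) and Lemma 2.1, this is the dense case of Theorem 1.1. Its proof rests on the following invariant. For a positive vector $v$, write $\rho(v)=\max v/\min v$, and note that $\rho(1/v)=\rho(v)$.

**Lemma 4.2.** *For every $t\ge0$ we have $\rho(v_t)\le\gamma m$. Consequently every entry of $B_t$ is at most $m/n$, and $B_t(i,j)\ge1/(mn)$ wherever $A_t(i,j)=1$.*

*Proof.* We have $\rho(v_0)=1\le\gamma m$. Suppose $\rho(v_t)\le\gamma m$, and let $u=A_tv_t$. Every entry of $u$ lies between $\gamma n\min v_t$ and $n\max v_t$. Row $i$ of $A_t$ can exceed row $i'$ only where row $i'$ is not 1, and there are at most $(1-\gamma)n$ such columns. Thus $u(i)-u(i')\le(1-\gamma)n\max v_t$, and

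$$\rho(v_{t+1})=\rho(u)\le1+\frac{1-\gamma}\gamma\,\rho(v_t)\le1+(1-\gamma)m=\gamma m.$$

The entry bounds follow from $B_t(i,j)=A_t(i,j)v_t(j)/u(i)$ and the two bounds on $u$. $\square$

We next use the van der Waerden bound, proved by Egorychev [7] and Falikman [8]: *a nonnegative $n$ by $n$ matrix with all row and column sums equal to 1 has permanent at least $n!/n^n$.* We apply it to a limit of the iteration, so no approximate version is needed. Following the permanent along the iteration is an idea of Linial, Samorodnitsky and Wigderson [19]. The contraction step is Dobrushin's overlap estimate [6]; compare the analysis of positive matrices in [9].

**Lemma 4.3.** $\operatorname{per}(B_{t^*})\ge e^{-1}n!/n^n$.

*Proof.* Let $c_t$ be the vector of column sums of $B_t$, and put $\eta_t=\rho(c_t)-1$. Since $B_{t+1}(j,i)=B_t(i,j)/c_t(j)$,

$$c_{t+1}=B_t(1/c_t),\qquad\operatorname{per}(B_{t+1})=\frac{\operatorname{per}(B_t)}{\prod_jc_t(j)}.\tag{4.13}$$

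Any two rows of $A_t$ have ones in at least $(2\gamma-1)n=n/m$ common columns. By Lemma 4.2, the corresponding rows of $B_t$ are probability vectors that share mass at least $m^{-2}$. So for a positive vector $u$, two entries of $B_tu$ differ by at most $(1-m^{-2})(\max u-\min u)$, and each is at least $\min u$. Taking $u=1/c_t$ gives

$$\eta_{t+1}\le(1-m^{-2})\eta_t.$$

The entries of $c_0$ lie in $[\gamma,1/\gamma]$, so $\eta_0\le3$. By the choice of $t^*$,

$$n\sum_{t\ge t^*}\eta_t\le3nm^2e^{-t^*/m^2}\le1.$$

The entries of $c_t$ average 1, so they lie between $1/(1+\eta_t)$ and $1+\eta_t$. By (4.13), $\operatorname{per}(B_{t+1})\le e^{n\eta_t}\operatorname{per}(B_t)$. Hence $\operatorname{per}(B_t)\le e\operatorname{per}(B_{t^*})$ for all $t\ge t^*$.

The bounded sequence $B_t$ has a limit point, which is doubly stochastic because $\eta_t\to0$. Its permanent is at least $n!/n^n$ and, by continuity, at most $e\operatorname{per}(B_{t^*})$. $\square$

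*Proof of Lemma 4.1.* By Lemma 4.2, the entries of $C$ lie in $[0,1]$. Every row of $C$ sums to $r:=n/m\ge1$. Lemma 4.3 and Stirling's bound $n!\ge\sqrt{2\pi n}\,(n/e)^n$ give

$$\operatorname{per}(C)\ge(r/e)^n\sqrt{2\pi n}/e.\tag{4.14}$$

By (3.12) and $1+x\le e^x$,

$$M(C)\le\left(\frac re\right)^n\left(1+\frac{\frac12\ln r+e-1}r\right)^n\le\left(\frac re\right)^n(e^{2e-2}r)^{m/2}.$$

Dividing,

$$\frac{M(C)}{\operatorname{per}(C)}\le\frac e{\sqrt{2\pi}}\left(\frac{e^{2e-2}}m\right)^{m/2}n^{(m-1)/2}.$$

The middle factor is continuous in $m\ge1$ and tends to 0 as $m\to\infty$, so it is bounded by an absolute constant. $\square$

## 5 Other Matrices and a Smaller Exponent.

**Arbitrary nonnegative matrices.** If $A$ is not $\gamma$-dense for any $\gamma>1/2$, Phase I solves the assignment problem with weights $\ln A(i,j)$ on the positive entries. In $O(n^3)$ time the Hungarian method [1] either finds that no permutation has positive weight, or returns a permutation $\sigma$ and numbers $\alpha_i,\beta_j$ with

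$$A(i,j)\le e^{\alpha_i+\beta_j}\quad\text{for all }i,j,\qquad\text{with equality when }j=\sigma(i).$$

In the first case output 0; the running time is then deterministic and (1.3) is immediate. In the second case let $C(i,j)=A(i,j)e^{-\alpha_i-\beta_j}$. Its entries lie in $[0,1]$ and $\operatorname{per}(C)\ge1$. By (3.12), $M(C)\le(h(n)/e)^n\le n^n$. So (2.9) gives (1.2) with $R(n)=n^{n+2}$, and Lemma 2.1 completes the proof of Theorem 1.1. $\square$

The bound (2.9) holds for any scaling $C$ with positive permanent. When the entries of $C$ lie in $[0,1]$, (3.12) shows that the acceptance probability is at least that of the sampler in [15] on the same matrix.

**Sorting the columns.** The factors $g(i,n)$, unlike $h(r(i))$, depend on the order of the columns. It is best to put the small entries of a row first. After scaling a dense matrix, one order does this well enough for all rows at once.

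*Proof of Theorem 1.3.* Before Phase II, reorder the columns so that the entries of $v=v_{t^*}$ are nondecreasing. This changes neither the permanent nor the row sums, so all earlier bounds remain valid.

Fix a row $i$. Write $a_j=C(i,j)$ and $s_j=a_1+\dots+a_j$, so that $s_0=0$ and $s_n=r=n/m$. Then $a_j$ is a fixed multiple of $A(i,j)v(j)$. Consider a column $l$ with $A(i,l)=1$. If $l\ge j$, then $a_j\le a_l$ by the sorting. If $l<j$, then $a_j\le ma_l$ by Lemma 4.2. Summing over the at least $\gamma n$ such columns gives

$$\gamma n\,a_j\le r+ms_{j-1}.\tag{5.15}$$

From (2.8) and $e^x\ge1+x$ we have $g(i,j-1)\ge1+s_{j-1}$. So (3.11) and (5.15) yield

$$g(i,n)\le1+r+\sum_j\frac{a_j^2}{1+2s_{j-1}}\le1+r+\frac r{\gamma n}\left(\frac m2+\sum_j\frac{a_j}{1+2s_{j-1}}\right).$$

Since $a_j\le1$, we have $1+2s_{j-1}\ge\max(1,2x-1)$ for $x\in[s_{j-1},s_j]$. The last sum is therefore at most

$$\int_0^r\frac{dx}{\max(1,2x-1)}\le1+\tfrac12\ln(2n).$$

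Multiplying over the rows, and using $1+x\le e^x$ and $1/\gamma<2$,

$$M(C)\le(r/e)^n\exp\!\left(m+\frac{m/2+1+\frac12\ln(2n)}\gamma\right)\le(r/e)^n\,e^{2m+2}(2n)^{0.5/\gamma}.$$

With (4.14) this gives $n^2M(C)/\operatorname{per}(C)=O(e^{2m}n^{1.5+0.5/\gamma})$. Since $T_0=O(m^2n^2\log n)$, (1.5) follows from (2.9). $\square$

## 6 Conclusions.

The dense case of the Huber–Law theorem follows from a telescoping product, a convexity estimate and an invariant of Sinkhorn's iteration, together with the van der Waerden bound. With the columns sorted, an exact sample for a $\gamma$-dense matrix takes expected time $O(n^2\log n+n^{1.5+0.5/\gamma})$ for each fixed $\gamma>1/2$, where the constant now depends on $\gamma$.

The sampler is correct for every nonnegative matrix of positive permanent. The polynomial running time proved here relies on Lemma 4.2, whose invariant requires $\gamma>1/2$.
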